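# How Far Control Problems with Cyclic Dependency Graphs Can Be Sectionalized

Claude

*Autonomous unpublished manuscript*

## Abstract

In the RCNMS format, a plant consists of strongly connected components without shared events, and the requirements are state conditions on controllable events. Goorden et al. showed that synthesis can then be confined to *classes* of components gathered around the cycles of a dependency graph. This paper determines when these classes can be split further. Whether synthesis is necessary can be decided one *cone* at a time, where a cone consists of a component and the members of its class on which it depends. No smaller partial control problems suffice for all models with a given graph. For synthesis itself, the classes are optimal in the worst case. For every fixed cyclic graph whose largest class has $\mu$ vertices, maximally permissive modular supervisors can need $\Omega(N^\mu)$ automaton states on models of size $N$. Under the Strong Exponential Time Hypothesis, the optimal time exponents of verification and synthesis are the largest cone size and the largest class size, respectively. For components of bounded size, supervisors that each observe boundedly many components are shown to suffice for a family of graphs exactly when out-degrees and undirected path lengths within the classes are bounded. This last bound is not explicit.

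## 1. Introduction

Supervisory control theory (Ramadge and Wonham, 1987) turns models of a plant and its requirements into a controllable, nonblocking, and maximally permissive supervisor. For a plant given by its components, synthesis is NP-hard (Gohari and Wonham, 2000), and checking nonblockingness is PSPACE-complete (see Masopust, 2018). It therefore matters which components have to be analyzed together.

Extending Goorden and Fabian (2019), Goorden et al. (2021) address this with a dependency graph, for a model format called RCNMS. If the graph has no cycles, the plant and the requirements already form the desired supervisor. Otherwise, each cyclic strongly connected component is extended with everything that depends on it, and overlapping extensions are merged. One supervisor is then synthesized for each merged set, called a *class* here. Classes can be large: in their roadway tunnel model, five strongly connected components grow into a single class of 157 plant models.

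This raises the question of how much of the extending and merging is needed. The answer turns out to differ between deciding whether synthesis is necessary and performing it. Three contributions are made, all for RCNMS control problems with arbitrary marked states.

First, deciding whether synthesis is necessary needs no merging. The *cone* of a plant consists of that plant and the plants of its class on which it depends, directly or indirectly. The system is nonblocking if and only if each cone is nonblocking, however much the cones overlap. Conversely, every test by partial control problems that is valid for a given graph must cover each cone.

Second, for synthesis the reduction of Goorden et al. is worst-case optimal on every graph. Let $\kappa$ be the largest cone size and $\mu$ the largest class size. For a fixed cyclic graph and models of size $N$, maximally permissive modular supervisors need $\Theta(N^\mu)$ automaton states in the worst case, without any complexity assumption. Verification takes time $O(N^\kappa)$, and synthesis takes expected time $N^\mu$ up to logarithmic factors. Under the Strong Exponential Time Hypothesis (SETH), neither exponent can be lowered. The bound for synthesis applies even to deciding whether any supervisor exists. So giving up maximal permissiveness, a direction suggested by Goorden et al., does not lower the exponent.

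Third, classes can be split after all when the plants have a bounded number of states. Suppose that, within the classes, each plant depends directly on boundedly many others and undirected paths have bounded length. Then supervisors for partial problems of bounded size are together nonblocking and maximally permissive, even if a class is arbitrarily large. Both conditions on the graph are necessary.

The closest related work concerns causal graphs in planning, which are dependency graphs with reversed edges. Williams and Nayak (1997) exploit acyclic causal graphs with reversible components. Domshlak and Dinitz (2001) prove that plan existence is NP-hard on stars. Chen and Giménez (2010) show, under an assumption from parameterized complexity, that it is polynomial for a family of graphs exactly when the weakly connected components have bounded size; see also Bäckström and Jonsson (2013). The parameter $\mu$ is the counterpart of their component size, and for it the present paper sharpens such a dichotomy to an exact exponent for each graph. Nonblockingness corresponds to freedom from dead ends (Hoffmann and Nebel, 2001), which those dichotomies do not treat. It is governed by the smaller parameter $\kappa$.

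Several proof ideas come from elsewhere. The first contribution uses the product form of terminal components, known for asynchronous Boolean networks (Delaplace et al., 2012; Mizera et al., 2019; Richard and Tonello, 2022, Lemma 6). The lower bounds use fooling sets (Birget, 1992) and the split-and-list reduction from satisfiability (Williams, 2005; Pătraşcu and Williams, 2010). The third contribution adapts the well-quasi-ordering argument of Ding (1992).

Section 2 fixes the notation. Section 3 treats verification by cones, Section 4 the lower bounds, and Section 5 plants of bounded size. Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Control problems

Standard notions for automata are as in Cassandras and Lafortune (2008). A control problem consists of deterministic finite automata $P_u$, $u\in V$, called *plants*, and requirements of the form $\sigma\ \textbf{needs}\ \varphi$. Such a requirement allows event $\sigma$ only in states satisfying the condition $\varphi$. The problem satisfies **RCNMS** (Goorden et al., 2021) if the following hold.

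1. The alphabets of the plants are pairwise disjoint.
2. Each plant is strongly connected and has a marked state.
3. Only controllable events have requirements, and each event has at most one.
4. Each condition is a nonempty disjunction of conjunctions of literals $P_u.q$ or $\neg P_u.q$, where $P_u.q$ means that $P_u$ is in state $q$. A conjunction mentions each plant at most once, and literals on one-state plants are not negated.

In particular, every conjunction is satisfiable. The *size* $N$ of a problem is the total number of states, events, transitions, and literals in its description.

For $U\subseteq V$, the *partial control problem* on $U$ keeps the plants in $U$ and the requirements for their events. Every literal on a plant outside $U$ is replaced by true. Let $T_U$ be the synchronous composition of these plants and requirements. Its state set $Q_U$ is the full product of the local state sets, and a state is marked if all its coordinates are. The restriction of a state $x$ to $U$ is written $x|_U$.

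The whole system is $T=T_V$. It is controllable by Property 3, so *no synthesis is needed* exactly when $T$ is nonblocking, that is, when a marked state can be reached from every reachable state.

### 2.2. Dependency graphs

Plant $u$ *reads* plant $w$ if a requirement for an event of $u$ mentions $w$. The dependency graph $G$ has vertex set $V$ and an edge $u\to w$ whenever $u$ reads $w$. Self-loops can cause blocking, so they count as cycles throughout this paper.

The *core* $K$ is the set of vertices with a directed path, possibly of length zero, to a cycle. Let $A=V\setminus K$. No edge leaves $A$, and every core vertex reads a core vertex.

- A *class* is a weakly connected component of the subgraph induced by $K$.
- The *cone* $C(v)$ of $v\in K$ is the set of core vertices reachable from $v$, including $v$.
- A *section* is a set $U\subseteq K$ with no edge from $U$ to $K\setminus U$.

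The sections are the unions of cones, and classes are sections. Apart from the convention on self-loops, the classes are the merged extended sets of Goorden et al. (2021). Indeed, each extended set is weakly connected and contains every vertex that reads one of its members.

The largest size of a cone is denoted by $\kappa(G)$ and the largest size of a class by $\mu(G)$. Both are zero if $K$ is empty. Always $\kappa(G)\le\mu(G)$.

### 2.3. Supervisors

A set $X\subseteq Q_U$ is *admissible* if no uncontrollable transition of $T_U$ leaves $X$ and each state in $X$ has a path inside $X$ to a marked state. The union of all admissible sets is admissible and is denoted by $\mathrm{Good}(U)$. Let $S_U$ be the restriction of $T_U$ to $\mathrm{Good}(U)$. By standard synthesis theory, a controllable and nonblocking supervisor exists if and only if the initial state lies in $\mathrm{Good}(V)$. The problem is then called *solvable*, and $S_V$ is its maximally permissive supervisor.

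A *modular implementation* for a solvable problem is a set of deterministic automata $F_1,\dots,F_r$, over any subsets of the events, such that
$$\mathcal L(T\parallel F_1\parallel\dots\parallel F_r)=\mathcal L(S_V).$$
It does not matter how the $F_i$ are obtained. An automaton *observes* a plant if its alphabet contains an event of that plant.

A family $\mathcal U$ of subsets of $V$ *determines the good states* if
$$x\in\mathrm{Good}(V)\iff x|_U\in\mathrm{Good}(U)\text{ for all }U\in\mathcal U.$$
For a solvable problem, the supervisors $S_U$, $U\in\mathcal U$, then form a modular implementation, because $S_U$ tracks $x|_U$ and refuses only steps that leave $\mathrm{Good}(U)$. In these terms, Theorem 3 of Goorden et al. (2021) rests on the fact that the classes determine the good states. A short proof is included in Lemma 2.

## 3. Skipping Synthesis with Cones

### 3.1. Example

Consider two actuators $P_1$ and $P_2$ with states *off* (initial) and *on*, both marked. Each may switch on only while the other is off, and may switch off only while the other is on. As soon as one has switched on, neither can move again.

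There are also $m\ge3$ workers with states *idle* (initial and marked), *busy*$_1$, and *busy*$_2$. A worker can start job $j\in\{1,2\}$, moving from *idle* to *busy*$_j$, and finish it, moving back. Starting and finishing job $j$ both need $P_j.\mathit{on}$. All events are controllable.

The graph consists of one cycle and $m$ vertices that read it. All plants lie in one class, with $4\cdot3^m$ states, so the reduction to classes gains nothing. The cone of a worker has three plants and twelve states, and it is nonblocking. By the theorem below, this proves that the whole system is nonblocking.

### 3.2. Cones decide nonblockingness

Overlapping nonblocking subsystems usually can conflict, because they may need their shared part to move in different directions. With cones, such a conflict can always be exposed within a single cone. Let the system run until it enters a terminal strongly connected component of its state graph. From there on, every move can be undone. Each cone can therefore use the shared plants in turn, and these can be repositioned afterwards without disturbing the plants that read them.

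A family $\mathcal U$ of subsets of $V$ is called a *test* for $G$ if, for every RCNMS problem with dependency graph $G$, nonblockingness of all $T_U$, $U\in\mathcal U$, implies nonblockingness of $T$. Appendix A proves the following result.

**Theorem 1 (Cones).** *Let $G$ be a directed graph with core $K$.*

*(a) An RCNMS problem with dependency graph $G$ needs no synthesis if and only if $T_{C(v)}$ is nonblocking for every $v\in K$.*

*(b) A family $\mathcal U$ is a test for $G$ if and only if every cone is contained in a member of $\mathcal U$. If it is not a test, there is a counterexample with two-state plants.*

So only the inclusion-maximal cones have to be checked. An acyclic graph has no cones, and part (a) then reduces to Theorem 2 of Goorden et al. (2021).

## 4. Limits of Sectionalizing

### 4.1. Size of modular supervisors

Remove the requirements on starting a job from the example. The cones are now blocking, and a supervisor can be synthesized for each. Suppose that both actuators are off, one worker has started job 1, and another has started job 2. This state is good in every cone, but only one of the two jobs can ever be finished. The cone supervisors therefore conflict. Theorem 1 does not apply to them, since they restrict the actuators according to the states of the workers and so create new dependencies.

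The next theorem shows that, on every graph, such a conflict can involve a whole class. Its proof is in Appendix B.

**Theorem 2 (Supervisor size).** *Let $W$ be a class of a directed graph $G$, and let $n\ge2$. There is a solvable RCNMS problem with dependency graph $G$, only controllable events, and size $O(n)$, such that every modular implementation*

*(a) has at least $n^{|W|}$ states in total, and*

*(b) contains an automaton that observes every plant in $W$.*

*The constant in $O(n)$ depends only on $G$.*

The class supervisors $S_W$ have at most $|V|N^{\mu(G)}$ states in total. Hence the worst-case size for a fixed cyclic graph is $\Theta(N^{\mu(G)})$. Part (a) concerns automata, and a symbolic description may be shorter. Part (b) holds whatever memory the supervisors have.

### 4.2. Computation time

SETH (Impagliazzo and Paturi, 2001) states that there is no $\delta>0$ such that, for every $q$, satisfiability of $q$-CNF formulas on $m$ variables is decidable in time $O(2^{(1-\delta)m})$. It is taken here to cover randomized algorithms. The notation $\tilde O$ hides logarithmic factors. The next two results are proved in Appendix C.

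**Theorem 3 (Exponents).** *Fix a cyclic directed graph $G$, and write $\kappa=\kappa(G)$ and $\mu=\mu(G)$. Consider RCNMS problems of size $N$ with dependency graph $G$.*

*(a) Whether synthesis is needed can be decided in time $O(N^\kappa)$. Solvability can be decided, and a modular implementation computed if there is one, in expected time $\tilde O(N^\mu)$.*

*(b) Assume SETH and let $\varepsilon>0$. If $\kappa\ge2$, whether synthesis is needed cannot be decided in time $O(N^{\kappa-\varepsilon})$. If $\mu\ge2$, solvability cannot be decided in time $O(N^{\mu-\varepsilon})$. Both bounds hold even if all events are controllable.*

For the graph of the example, the two exponents are $3$ and $m+2$.

**Corollary 1.** *Assume $\mathrm{FPT}\ne\mathrm W[2]$, and consider RCNMS problems whose dependency graphs lie in a recursively enumerable family $\mathcal G$. Whether synthesis is needed is decidable in polynomial time if and only if $\kappa$ is bounded on $\mathcal G$. Solvability is decidable in polynomial time if and only if $\mu$ is bounded on $\mathcal G$.*

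The statement on solvability is the RCNMS analogue of the theorem of Chen and Giménez (2010).

## 5. Sectionalizing Control Problems with Small Plants

In Theorem 2 the plants may grow with the graph, while sensors and actuators usually have few states. This makes a difference. In the modified example, every bad state is already bad for the actuators together with two workers, however many workers there are.

Two parameters decide whether such a bound exists in general. Let $\Delta(G)$ be the largest number of core plants read by one plant. Let $\ell(G)$ be the largest number of vertices on a simple path in the core when edge directions are ignored. Neither parameter limits how many plants may read a given plant. In the example, $\Delta=2$ and $\ell=5$. Appendix D proves the results of this section.

**Theorem 4 (Small plants).**

*(a) For all $n,\Delta,\ell$ there is a number $h$ with the following property. If an RCNMS problem has core plants with at most $n$ states, $\Delta(G)\le\Delta$, and $\ell(G)\le\ell$, then its sections with at most $h$ plants determine the good states.*

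*(b) For every cyclic directed graph $G$, there is a solvable RCNMS problem with dependency graph $G$ and plants of at most 11 states, for which every modular implementation contains an automaton observing at least $\max\{\Delta(G),\ell(G)\}$ plants.*

Fix $n\ge11$ and a family of graphs, and consider the solvable problems on these graphs with at most $n$ states per plant. By Theorem 4, they all have modular implementations whose automata observe a uniformly bounded number of plants if and only if $\Delta$ and $\ell$ are bounded on the family. In that case, polynomially many supervisors with at most $n^h$ states each suffice, and no check for conflicts is needed. Part (a) allows uncontrollable events and puts no bound on the plants outside the core.

The proof gives no value for $h$. An explicit bound of a related kind is available when all core events are controllable. Let $Z$ be a section, and call the weakly connected components of $K\setminus Z$ *groups*. A *route* from $z\in Q_Z$ is a path in the acyclic graph of strongly connected components of $T_Z$, from the component of $z$ to a component containing a marked state. Treating groups separately along a fixed behavior of a shared part is an idea from planning (Katz and Domshlak, 2010; Gnad and Hoffmann, 2018).

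**Proposition 1.** *Consider an RCNMS problem in which all events of core plants are controllable, and let $Z$ be a section. If $x\notin\mathrm{Good}(V)$ and there are $p$ routes from $x|_Z$, then $x|_U\notin\mathrm{Good}(U)$ for a section $U$ consisting of $Z$ and at most $p$ groups.*

In the example, let $Z$ consist of the two actuators. Each state has at most three routes, so sections of at most five plants determine the good states. This remains true if the workers are replaced by arbitrary strongly connected plants with controllable events that read only the actuators.

## 6. Conclusion

For an RCNMS problem with a cyclic dependency graph, the results suggest checking the maximal cones first. This decides exactly whether synthesis is necessary. If it is, the classes of Goorden et al. (2021) are the smallest units that the graph alone can justify. Smaller units require more information, such as a bound on the plant sizes, and Theorem 4 identifies the graph families for which that information suffices.

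The results are theoretical, and no experiments were run. In the production line of Goorden et al. every class is a cone, so Theorem 1 gives no further reduction there. The cone sizes of their tunnel model remain to be measured. It is also left open whether the number $h$ in Theorem 4 is computable from $n$, $\Delta$, and $\ell$.

## Appendix A. Proof of Theorem 1

The *projection* of a path to $U$ is obtained by deleting the steps of plants outside $U$ and restricting the states to $U$. The first lemma collects facts that also underlie the reduction of Goorden et al. (2021).

**Lemma 1.** *The following hold for an RCNMS problem.*

*(a) If $U'\subseteq U$, every path of $T_U$ projects to a path of $T_{U'}$.*

*(b) From any state of $T$, the plants in $A$ can be brought to any joint state without moving other plants.*

*(c) If $U$ is a section and $x\in Q_V$, every path of $T_U$ from $x|_U$ is the projection of a path of $T$ from $x$ in which only plants in $U\cup A$ move.*

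*Proof.* (a) A satisfied conjunction stays satisfied when some of its literals are replaced by true.

(b) Order $A$ as $u_1,u_2,\dots$ so that each plant reads only earlier ones. Suppose that $u_1,\dots,u_{i-1}$ can be brought to any joint state by their own steps. Follow a path of $P_{u_i}$ to its target state. Before each step that has a requirement, move the earlier plants so as to satisfy one of its conjunctions. Finally, move the earlier plants to their own targets. The claim follows by induction.

(c) Consider a step of $T_U$ that has a requirement. In one of its conjunctions, all literals on $U$ hold. Since $U$ is a section, the other literals concern plants in $A$. They are jointly satisfiable, so by (b) they can be made true just before the step. ∎

*Proof of Theorem 1.* **Sufficiency in (b).** Suppose that each cone lies in a member of $\mathcal U$ and that all $T_U$, $U\in\mathcal U$, are nonblocking. Let $X$ be a reachable strongly connected component of $T$ that no transition leaves. Every reachable state can reach such a component, so it suffices to find a marked state in $X$.

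The following exchange property holds.

> (∗) Let $D\subseteq V$ have no outgoing edge in $G$, and let $x,y\in X$. Then the state equal to $y$ on $D$ and to $x$ elsewhere lies in $X$.

To see this, take a path from $x$ to $y$ and keep only the steps of plants in $D$. Their conditions mention only $D$, so these steps can be executed from $x$. They lead to the state described, and they cannot leave $X$.

Order the strongly connected components $B_1,\dots,B_r$ of $G$ so that no edge leaves $D_j=B_1\cup\dots\cup B_j$, for any $j$. For each $j$ there is a state $y^j\in X$ in which all plants of $B_j$ are marked. If $B_j\subseteq A$, this follows from Lemma 1(b). Otherwise, take $v\in B_j$, a set $U\in\mathcal U$ containing $C(v)$, and any $x\in X$. By Lemma 1(a), $x|_U$ is reachable in $T_U$, so it has a path to a marked state of $T_U$. Project this path to $C(v)$ and lift it to a path of $T$ from $x$ by Lemma 1(c). Its endpoint lies in $X$ and is marked on $C(v)\supseteq B_j$.

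Now start with $y^r$. For $j=r-1,\dots,1$, overwrite the coordinates in $D_j$ by those of $y^j$. By (∗), the state stays in $X$. The final state agrees with $y^j$ on $B_j$ for every $j$, so it is marked.

**Part (a).** One direction is the case where $\mathcal U$ consists of all cones. Conversely, let $T$ be nonblocking. By Lemma 1(c), a reachable state of $T_{C(v)}$ is the restriction of a reachable state of $T$. That state has a path to a marked state, which projects to $T_{C(v)}$.

**Necessity in (b).** Suppose that no member of $\mathcal U$ contains $C(v)$. Give every plant $u$ the states $0$ (initial) and $1$, a controllable event $\mathit{up}_u$ from $0$ to $1$, and a controllable event $\mathit{down}_u$ from $1$ to $0$. Mark all local states except state $0$ of $v$. Impose
$$\mathit{up}_u\ \textbf{needs}\bigvee_{u\to w,\ w\in K}P_w.1\qquad\text{and}\qquad \mathit{down}_u\ \textbf{needs}\bigvee_{u\to w}P_w.1,$$
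the first for each $u\in K$ and the second for each $u$ with an outgoing edge. This is an RCNMS problem with dependency graph $G$. No core plant can be the first to enter state $1$, so $T$ is blocking.

Let $U\in\mathcal U$. If $v\notin U$, all states of $T_U$ are marked. Otherwise, take a shortest path $v=u_0\to\dots\to u_j$ in $K$ to a vertex outside $U$. In $T_U$, the condition of $\mathit{up}_{u_{j-1}}$ is true. From any state, the plants $u_{j-1},\dots,u_0$ can thus be put in state $1$ in this order. So every $T_U$ is nonblocking, and $\mathcal U$ is not a test. ∎

## Appendix B. Proof of Theorem 2

The first lemma justifies the upper bound stated after Theorem 2 and is used again later.

**Lemma 2.** *For an RCNMS problem, if $U'\subseteq U$ and $x\in\mathrm{Good}(U)$, then $x|_{U'}\in\mathrm{Good}(U')$. The classes determine the good states, and so does $\{K\}$.*

*Proof.* Uncontrollable events have no requirements, so an uncontrollable step from $x|_{U'}$ is also possible from $x$. Together with Lemma 1(a), this shows that the restriction of $\mathrm{Good}(U)$ to $U'$ is admissible.

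Let $Y$ be the set of $x\in Q_V$ with $x|_W\in\mathrm{Good}(W)$ for every class $W$. By the first claim, $x\in\mathrm{Good}(V)$ implies $x|_K\in\mathrm{Good}(K)$, which implies $x\in Y$. It remains to show that $Y$ is admissible. No uncontrollable step leaves $Y$. From a state in $Y$, lift for each class $W$ in turn a path inside $\mathrm{Good}(W)$ to a marked state, using Lemma 1(c). Then bring $A$ to a marked state. The resulting path stays in $Y$. ∎

The next lemma shows that strong connectedness is no real restriction inside the core.

**Lemma 3 (Padding).** *Let $G$ be a directed graph and $U\subseteq K$. Suppose that automata $P_u$, $u\in U$, are given, not necessarily strongly connected, with disjoint alphabets of controllable events. Suppose that each event of $u$ has at most one requirement, whose condition is a nonempty disjunction of atoms $P_w.q$ with $w\in U$ and $u\to w$.*

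*Then there is an RCNMS problem with dependency graph $G$ and only controllable events that has the same reachable behavior, apart from added self-loops and added plants that stay in a marked state. Each given plant gains one state, each added plant has at most two states, and the size grows by a factor depending only on $G$.*

*Proof.* Start each plant outside $U$ with one marked state. Give each $u\in A$ a self-loop event. If $u$ has successors in $G$, let the condition of this event be the disjunction of their states.

Give each $u\in K$ a new marked state $\bot$. Add an event from every old state to $\bot$, with condition $\bigvee_{u\to w,\,w\in K}P_w.\bot$. For each old state $q$, add an event from $\bot$ to $q$ whose condition is the disjunction of the initial states of all successors of $u$ in $G$.

All RCNMS properties hold, and the dependency graph is $G$. No plant can be the first to enter $\bot$, so the new events of core plants never occur. ∎

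All remaining lower bounds use one construction, the *pointer system*. Let $H$ be a subgraph of $G$ that is an oriented tree with vertex set $U\subseteq K$. Let $n\ge2$ and $d\ge1$. For each $u\in U$ and $a\in\mathbb Z_n$, let a set $\alpha_u(a)\subseteq\{1,\dots,d\}$ be given. A tuple $(a_u)_{u\in U}$ is a *cover* if $\bigcup_u\alpha_u(a_u)=\{1,\dots,d\}$.

Each plant first fixes a value and then passes through rounds $1,\dots,d$. In round $t$ it either covers $t$ itself or points to a neighbor. Formally, plant $u$ has the states $a$, $(a,0,u)$, and $(a,t,p)$, where $a\in\mathbb Z_n$, $1\le t\le d$, and $p$ is $u$ or a neighbor of $u$ in $H$. The initial state is $0$. The events are the following.

- $\mathit{inc}_u$ leads from $a$ to $a+1$ modulo $n$.
- $\mathit{fix}_u$ leads from $a$ to $(a,0,u)$.
- $\sigma_{u,t,p}$ leads from every state $(a,t-1,p')$ to $(a,t,p)$. For $p=u$, this transition is present only if $t\in\alpha_u(a)$.

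For every edge $u\to p$ of $H$ and every round $t$ there is a requirement
$$\sigma_{u,t,p}\ \textbf{needs}\bigvee_{b\in\mathbb Z_n,\ p'\ne u}P_p.(b,t,p').$$
The disjunction is nonempty, since $p'=p$ is allowed. Lemma 3 turns this system into an RCNMS problem with graph $G$ and, for fixed $G$, size $O(nd)$.

**Lemma 4.** *The pointer system has the following properties.*

*(a) If each plant $u$ is in state $(a_u,0,u)$ and $(a_u)$ is a cover, then all plants can reach round $d$.*

*(b) If all plants reach round $d$ in a run, then their fixed values form a cover.*

*(c) If all edges of $H$ point away from a root $v$, and $v$ reaches round $d$ in a run, then a cover exists.*

*Proof.* (a) For $t=1,\dots,d$, choose $r$ with $t\in\alpha_r(a_r)$. Let $r$ enter round $t$ pointing to itself. Let the other plants follow in order of increasing distance from $r$, each pointing to its neighbor toward $r$. When $u$ points to $p$, plant $p$ is in round $t$ and does not point to $u$. So every requirement is met.

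(b) In a run, a plant enters round $t$ at most once, so its pointer for that round is unique. Two neighbors cannot point to each other in round $t$, because one of them reads the other along an edge of $H$, and its requirement excludes this. Following the pointers therefore gives a walk without backtracking in a finite tree. It ends in a plant $r$ that points to itself, so $t\in\alpha_r(a_r)$.

(c) Start the same walk at $v$. If a plant points to a child, its requirement ensures that the child has entered round $t$ and does not point back. So the walk descends until it ends in a plant that covers $t$ with its fixed value. Plants that never fixed a value can be given any value. ∎

*Proof of Theorem 2.* Let $H$ be a spanning tree of $U=W$. The argument uses only that $H$ is an oriented tree in the core. Take $d=1$, $\alpha_u(0)=\emptyset$, and $\alpha_u(a)=\{1\}$ for $a\ne0$. The covers are then the nonzero tuples. Mark exactly the states of round 1, and apply Lemma 3. All events are controllable, so the good states are those that can reach a marked state. The problem is solvable by Lemma 4(a).

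Fix an order on $U$. For $a\in\mathbb Z_n^U$, let $s_a$ be the string that executes $\mathit{inc}_u$ exactly $a_u$ times for each $u$, where $0\le a_u<n$. Let $f$ execute every $\mathit{fix}_u$ once. The string $s_as_{-b}f$ is in $\mathcal L(T)$ and fixes the tuple $a-b$. By Lemma 4(a) and (b),
$$s_as_{-b}f\in\mathcal L(S_V)\iff a\ne b. \tag{1}$$

Let $F_1,\dots,F_r$ be a modular implementation, where each automaton ignores events outside its alphabet. By (1), for each $a$ some $F_{i(a)}$ refuses $s_as_{-a}f$. Also by (1), $s_a\in\mathcal L(S_V)$, so $F_{i(a)}$ reaches a state $q(a)$ after $s_a$.

Suppose that $(i(a),q(a))=(i(b),q(b))$ with $a\ne b$. Then $F_{i(a)}$ also refuses $s_bs_{-a}f$, contradicting (1). So these $n^{|U|}$ pairs are distinct, which proves (a).

Suppose that $\mathit{inc}_u$ is not in the alphabet of $F_{i(a)}$, and let $b$ differ from $a$ only at $u$. Then $F_{i(a)}$ cannot distinguish $s_b$ from $s_a$, so it again refuses $s_bs_{-a}f$. This contradiction proves (b). ∎

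## Appendix C. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* (a) For fixed $G$, the automaton $T_U$ can be built in time $O(N^{|U|})$. Consider a plant $u\in U$ and one of the at most $N^{|U|-1}$ joint states of the other plants in $U$. Substituting this state leaves, for each event of $u$, a disjunction of constants and literals on $u$. It allows all states of $u$, all but one, or a listed set of states. So all transitions of $u$ can be tested in total time $O(N)$.

Nonblockingness of an explicit automaton is decided by one forward and one backward search. The first claim thus follows from Theorem 1(a).

For the second claim, by Lemma 2 it suffices to compute $\mathrm{Good}(W)$ for each class $W$. Build a Markov decision process with an absorbing target $\top$ and two vertices for each state $x$ of $T_W$.

- The random vertex $r_x$ has as successors $p_x$, every $r_y$ with an uncontrollable transition $x\to y$, and $\top$ if $x$ is marked.
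- The player vertex $p_x$ has as successors $r_x$ and every $r_y$ with a transition $x\to y$.

The vertices from which $\top$ can be reached almost surely form the largest set $Y$ that no edge from a random vertex leaves and in which every vertex has a path to $\top$. The set $\{x:r_x\in Y\}$ is therefore admissible. Conversely, if $X$ is admissible, then $\{r_x,p_x:x\in X\}\cup\{\top\}$ has both properties and lies in $Y$. Hence $\mathrm{Good}(W)=\{x:r_x\in Y\}$.

By Chatterjee et al. (2019, Theorem 12), the almost-sure reachability set of a process with $e$ edges can be computed in expected time $\tilde O(e)$. Here $e=O(N^\mu)$.

(b) Two instances of the pointer system are used, each padded by Lemma 3.

For verification, let $H$ span a largest cone $C(v)$, with all edges pointing away from $v$. Mark all local states except the round-$d$ states of $v$. Plant $v$ cannot leave those states, so $T$ is blocking exactly when $v$ can reach round $d$. By Lemma 4(a) and (c), this happens exactly when a cover exists.

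For solvability, let $H$ span a largest class, and mark exactly the round-$d$ states of each plant. All events are controllable, so the problem is solvable exactly when a marked state is reachable. By Lemma 4(a) and (b), this again happens exactly when a cover exists.

In either case, let $k\ge2$ be the number of vertices of $H$, and assume without loss of generality that $\varepsilon<1$. Take a $q$-CNF formula with $m$ variables and $d=O(m^q)$ clauses. After adding unused variables, split the variables into $k$ blocks of size $m/k$, one for each plant of $H$. Identify the assignments to a block with $\mathbb Z_n$, where $n=2^{m/k}$. Let $\alpha_u(a)$ be the set of clauses satisfied by assignment $a$ to the block of $u$. The covers are exactly the satisfying assignments.

The control problem has size $O(2^{m/k}d)$ and is built in time $2^{m/k}\mathrm{poly}(m)$. An algorithm with running time $O(N^{k-\varepsilon})$ would decide satisfiability in time $2^{(1-\varepsilon/k)m}\mathrm{poly}(m)$. Since $\varepsilon/k$ does not depend on $q$, this contradicts SETH. ∎

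*Proof of Corollary 1.* If the relevant parameter is bounded, Theorem 1(a) or Lemma 2 reduces the task to at most $|V|$ automata of polynomial size.

Otherwise, reduce from the $\mathrm W[2]$-complete problem of deciding whether a graph $\Gamma$ on $n\ge2$ vertices has a dominating set of size at most $k$ (Downey and Fellows, 1999). Enumerate $\mathcal G$ until a graph with a cone, respectively a class, of size at least $k$ appears. This takes time depending only on $k$. Use the corresponding instance from the preceding proof with $d=n$. For $k$ of the plants, let $\alpha_u(a)$ be the closed neighborhood of the $a$-th vertex of $\Gamma$. For the others, let $\alpha_u(a)=\emptyset$. A cover exists exactly when the dominating set does. A polynomial algorithm would thus give $\mathrm{FPT}=\mathrm W[2]$. ∎

## Appendix D. Proofs of Theorem 4 and Proposition 1

An *embedding* of one labeled rooted forest into another is an injective map on vertices that preserves labels, roots, and the parent relation.

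**Lemma 5.** *Fix $\ell$ and a finite set of labels. In every infinite sequence of finite labeled rooted forests with at most $\ell$ levels, some forest embeds into a later one.*

*Proof.* The claim is that embedding is a well-quasi-order. It is trivial for $\ell=0$. A tree with at most $\ell$ levels consists of a root label and a forest with at most $\ell-1$ levels, so by induction these trees are well-quasi-ordered. By Higman (1952), finite sequences over a well-quasi-order are well-quasi-ordered under termwise domination by a subsequence. Listing the trees of each forest gives the claim. ∎

*Proof of Theorem 4.* (a) An *obstruction* consists of a problem within the given bounds, a section $U$, and a state $x\in Q_U\setminus\mathrm{Good}(U)$ such that $x|_{U'}\in\mathrm{Good}(U')$ for every section $U'\subsetneq U$. By Lemma 2, a good state of $T$ is good on every section. A state of $T$ that is not good is not good on $K$ either, so it restricts to an obstruction. It therefore suffices to bound $|U|$ over all obstructions.

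*Encoding.* Number the states of each $u\in U$ from 1. List the core plants that $u$ reads as $w_1,\dots,w_j$, where $j\le\Delta$. They all lie in $U$. The *type* of $u$ records:

- its number of states, its marked states, its current state $x_u$, and $j$;
- the pairs of its states joined by an uncontrollable transition;
- for each joint state of $w_1,\dots,w_j$, the pairs of its states joined by a controllable transition that the requirements of $T_U$ allow in that joint state.

There are finitely many types for given $n$ and $\Delta$. The types and the lists determine $x$, the marked states of $T_U$, and its controllable and uncontrollable transition relations. Hence they determine whether $x\in\mathrm{Good}(U)$.

Take a depth-first search forest of the undirected graph induced by $U$. It has at most $\ell$ levels. Every edge within $U$ joins a vertex to one of its ancestors, where a vertex counts as its own ancestor. Label each $u$ with its type and with the answers to the following two questions, for each depth $e$ and each $i\le\Delta$.

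- Is the ancestor of $u$ at depth $e$ the $i$-th plant in the list of $u$?
- Is $u$ the $i$-th plant in the list of its ancestor at depth $e$?

The labels come from a finite set that depends only on $n$, $\Delta$, and $\ell$.

*Comparison.* Suppose that obstructions have unbounded size, and take a sequence of strictly increasing size. By Lemma 5, the forest of some obstruction $(U,x)$ has an embedding $\psi$ into that of a larger obstruction $(\hat U,\hat x)$.

The map $\psi$ preserves depths, ancestors, and labels. So it sends the $i$-th plant in the list of $u$ to the $i$-th plant in the list of $\psi(u)$. The two lists have equal length, so $\psi(u)$ reads no core plant outside $\psi(U)$. Thus $\psi(U)$ is a section of the second problem, and its plants have the same conditions in $T_{\psi(U)}$ as in $T_{\hat U}$.

Since $\psi$ preserves types and lists, $x\notin\mathrm{Good}(U)$ gives $\hat x|_{\psi(U)}\notin\mathrm{Good}(\psi(U))$. As $\psi(U)\subsetneq\hat U$, this contradicts that $(\hat U,\hat x)$ is an obstruction.

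(b) Apply the proof of Theorem 2 with $n=2$ to one of two trees $H$.

If $\ell(G)\ge\Delta(G)$, let $H$ be an oriented path on $\ell(G)$ core vertices. Each plant has at most two neighbors in $H$, so it has at most $2+2+2\cdot3+1=11$ states, including $\bot$.

Otherwise, take a plant $v$ that reads $\Delta(G)$ core plants. Let $H$ be the star formed by the edges from $v$ to those among them that differ from $v$. It has at least $\Delta(G)$ vertices, and each leaf has nine states after padding. Before padding, no requirement mentions $v$, and the round-1 states of $v$ are all marked and have no outgoing transitions. Merging them into one state changes neither the generated nor the marked language. Plant $v$ then has six states after padding.

In both cases, every modular implementation contains an automaton that observes all plants of $H$. ∎

*Proof of Proposition 1.* The union of $Z$ with any set of groups is a section. On sections, the good states are those that can reach a marked state, since all core events are controllable.

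Say that a group $L$ *accepts* a route if $T_{Z\cup L}$ has a path from $x|_{Z\cup L}$ to a marked state whose projection to $Z$ visits exactly the components of that route. Suppose that all groups accept the same route $X_1,\dots,X_j$, and fix an accepting path for each group.

These paths can be combined in stages $e=1,\dots,j$. In stage $e$, each group in turn performs the steps that it takes while $Z$ is in $X_e$. Before each such step, $Z$ is moved inside $X_e$ to the state it has at that step of the accepting path. This is possible because $X_e$ is strongly connected and $Z$ reads no group. Different groups do not read each other, so they do not interfere. At the end of the stage, $Z$ moves into $X_{e+1}$, or to a marked state of $X_j$ if $e=j$. This gives $x|_K\in\mathrm{Good}(K)$, which by Lemma 2 contradicts $x\notin\mathrm{Good}(V)$.

So for each route there is a group that does not accept it. Let $U$ consist of $Z$ and one such group for each of the $p$ routes. A path of $T_U$ from $x|_U$ to a marked state would follow one of the routes. By Lemma 1(a), the group chosen for that route would accept it. No such path exists, so $x|_U\notin\mathrm{Good}(U)$. ∎
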